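# The Price of Recombination in Geodemographic Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When ads are placed using point-to-point movement statistics, how many of the people behind those statistics see them? Geodemographic influence maximization (GIM) recombines recorded moves into random walks and counts the walks that meet an ad. We compare this count with the true reach of an arbitrary population whose trips have at most $K$ moves. With the original pooled transition probabilities, the GIM optimum has no guarantee, even for $K=2$. With probabilities estimated separately for each number of remaining moves, we show that GIM underestimates reach by a worst-case factor of $(1+o(1))\sqrt{\pi K/8}$. No method of recombining moves that preserves these statistics has a smaller leading constant. The upper bound comes from a sharp form of Ville's inequality for sequences that satisfy the supermartingale condition only between adjacent times. We deduce that the GIM optimum loses a worst-case factor of $(1+o(1))\sqrt{\pi/32}\,K^{3/2}$ in true reach, whereas the best rule using the same data loses exactly $\lfloor K/2\rfloor+1$.

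## 1 INTRODUCTION

Advertisers seldom hold complete trajectories. Zhang et al. [13] therefore proposed GIM, which needs only the start points and lengths of trips and the frequencies of single moves. It chains these moves at random and selects points of interest (POIs), within a budget, that meet as many of the resulting walks as possible. Their guarantees concern these walks. The advertiser, however, pays to reach real people, who remember where they are going.

Table 1 shows the difference on a ring road with $K+1$ POIs. Each person starts at a random POI, picks a direction by a fair coin, and makes $K$ moves in that direction. One ad thus reaches everybody. The statistics say only that each move goes left or right with probability $1/2$, so GIM predicts the reach of a simple random walk, about $\sqrt{8/(\pi K)}$.

| $K$ | 2 | 5 | 20 | 100 |
|---|---|---|---|---|
| True reach | 1 | 1 | 1 | 1 |
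| Predicted reach | 0.833 | 0.625 | 0.344 | 0.158 |

**Table 1: One ad on a ring road.**

In this paper, we determine how large such errors can be and what they cost. Pooling all moves into one transition matrix allows unbounded errors (Theorem 3.2). We therefore tag each move with the number of moves remaining in its trip. For these statistics, in the worst case over all networks and populations, we prove the following.

- **The ring road is asymptotically the worst case.** The largest underestimate is a factor $(1+o(1))\sqrt{\pi K/8}$. If fragments of $r$ moves are recorded, it is $\Theta(\min\{\sqrt K,K/r\})$, and the leading constant is unchanged while $r=o(\sqrt K)$ (Theorem 4.1).
- **Memoryless recombination is asymptotically optimal.** Every method that builds trips matching the single-move statistics suffers the same underestimate, up to a factor $1+o(1)$, and the same overestimate (Theorem 6.2).
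- **Optimizing over recombined walks is suboptimal.** With single moves, the GIM optimum loses a factor $\Theta(K^{3/2})$ in true reach. A rule that never chains moves loses $\lfloor K/2\rfloor+1$, and no rule loses less (Theorems 7.2 and 7.3).

## 2 RELATED WORK

**Placement.** Trajectory-driven billboard placement [14] assumes that the trips are known. Probabilistic flow interception [2], Markovian evader interdiction [5], random-walk domination [9] and GIM [13] take a Markov chain as the truth and study how to optimize over it. The losses we study remain even when that optimization is exact.

**Correlation gaps.** The closest earlier work is that of Agrawal et al. [1]. They show that replacing a random set by one with independent elements and the same marginals lowers the expectation of a nonnegative monotone submodular function by a factor of at most $e/(e-1)$. We ask their question for the Markov chain that preserves adjacent pairs, and find that the gap grows with $K$. This chain is classical and preserves rewards that add up over moves [4], but reach is not such a reward. Union bounds, including Hunter's refinement [7], compare the two reaches within a factor linear in $K$. We know of no better earlier bound.

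**Martingale inequalities.** Ville's inequality [12] bounds the maximum of a nonnegative supermartingale. Hayes [6] studies large deviations of *very weak* martingales, which are conditioned only on the preceding value. Our sharp bound combines Doob's idea of counting level crossings with a potential function in the manner of Burkholder [3]. Gaussian quantiles also govern the maximal variation of a bounded martingale, as Mertens and Zamir showed [10]. The squaring step in Section 5.2 is akin to the cubic smoothing used for the metric Markov cotype of $\ell_1$ [11].

| Symbol | Description |
|---|---|
| $K$ | Maximum number of moves in a trip |
| $r$ | Number of moves in a recorded fragment |
| $n$ | $\lfloor K/(r+1)\rfloor+1$ |
| $R(S)$, $F_r(S)$ | True and predicted reach of a POI set $S$ |
| $\gamma_r(K)$ | Worst-case ratio of $R(S)$ to $F_r(S)$ |

**Table 2: Notation.**

## 3 PRELIMINARY

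We first define true and predicted reach. We then show why pooled probabilities fail and give an elementary bound.

### 3.1 Problem Definition

Fix $K\ge2$ and $1\le r\le K$. A *population* is the law of a random trip $X=(X_0,\dots,X_K)$ over a finite POI set $V$. Repeated POIs are allowed. Shorter trips are padded at the front with a dummy POI that cannot be selected. The *true reach* of $S\subseteq V$ is
$$R(S)=\Pr[X_t\in S\text{ for some }t].$$

The *range-$r$ statistics* are the laws of the fragments $(X_t,\dots,X_{t+r})$, one for each $0\le t\le K-r$. Put $T=K-r+1$, and call $W_t=(X_t,\dots,X_{t+r-1})$ the *state* at time $t$, for $0\le t\le T$.

Let $\hat W_0,\dots,\hat W_T$ be the Markov chain with the initial law of $W_0$ and transitions $\Pr[W_{t+1}=w'\mid W_t=w]$. Consecutive states overlap, so the chain spells out a *recombined trip* $Y$. By induction, $(\hat W_t,\hat W_{t+1})$ has the law of $(W_t,W_{t+1})$. Hence $Y$ has the same statistics as $X$. The *predicted reach* is
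$$F_r(S)=\Pr[Y_t\in S\text{ for some }t].$$

For $r=1$, this is the objective of [13], divided by the population size, with one change. A spectator at $u$ with $k$ moves left goes to $v$ with probability
$$p_k(u,v)=\Pr[X_{K-k+1}=v\mid X_{K-k}=u].$$
The two models agree whenever these probabilities do not depend on $k$, as on the ring road.

**Definition 3.1.** The *recombination gap* $\gamma_r(K)$ is the least constant such that $R(S)\le\gamma_r(K)F_r(S)$ for all $V$, all populations and all $S$.

A *rule* maps statistics, POI costs and a budget to a set $S$ within the budget, possibly at random. Its *price* is the supremum of $\mathrm{OPT}/\mathbb E R(S)$ over all instances, where $\mathrm{OPT}$ is the largest true reach within the budget.

### 3.2 Pooled Probabilities

In [13, Section 8], the probability of an edge $(u,v)$ is the fraction of all recorded moves out of $u$ that lead to $v$.

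**Theorem 3.2.** *Maximizing the GIM objective with pooled probabilities has unbounded price, even with unit costs, budget 1, and exactly two moves in every trip.*

*Proof.* For each $i=1,\dots,4$, take $N$ trips $(a_i,b_i,v_i)$, $N$ trips $(b_i,c_i,d_i)$, and one trip $(e_i,v_i,x)$. The pooled model moves from $b_i$ to $v_i$ with probability $1/2$, and from $v_i$ to $x$ with probability 1. It therefore credits $x$ with $4(N/2+1)=2N+4$ spectators. Any other POI is credited with at most the $2N+1$ spectators of its own index. So $x$ is selected. It reaches 4 people, while $b_1$ reaches $2N$. □

### 3.3 A Basic Bound

Split the times $0,\dots,K$ into $n$ consecutive blocks of size $r+1$, the last possibly shorter. Define
$$B(S)=\sum_{\text{blocks }I}\Pr[X_t\in S\text{ for some }t\in I].$$
Each block lies within a fragment, so the statistics determine $B$.

**Lemma 3.3.** *We have $R\le B\le nR$ and $F_r\le B\le nF_r$. In particular, $F_r\le nR$ and $\gamma_r(K)\le n$.*

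*Proof.* A trip that meets $S$ does so in at least one and at most $n$ blocks. Apply this to $X$ and to $Y$, which have the same $B$. □

## 4 OVERVIEW

Our main result replaces the linear bound on the gap by its true order.

**Theorem 4.1.** *For all $K\ge2$ and $1\le r\le K$,*
$$\frac{K+1}{r+2\sqrt K}\le\gamma_r(K)\le\min\{n,\sqrt{2K+1}\}.$$
*Thus $\gamma_r(K)=\Theta(\min\{\sqrt K,K/r\})$. If $K\to\infty$ and $r=o(\sqrt K)$, then*
$$\gamma_r(K)=(1+o(1))\sqrt{\pi K/8}.$$

Section 5 proves the upper bounds by following the model's forecast along a real trip. The forecast is small on average, but it climbs to 1 on every trip that meets $S$. We bound how often this can happen using only adjacent pairs of times.

Section 6 proves the lower bounds and, for single moves, extends them to every method of recombination. Section 7 turns these estimation errors into exact prices.

## 5 UPPER BOUND ON THE GAP

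### 5.1 Forecasts Along a Real Trip

**Definition 5.1.** Random variables $Z_0,\dots,Z_T\in[0,1]$ form a *very weak supermartingale* if $\mathbb E[Z_{t+1}\mid Z_t]\le Z_t$ for all $t<T$. Let $c_T$ be the least constant such that every such sequence satisfies
$$\Pr[\max_t Z_t=1]\le c_T\,\mathbb E Z_0.$$

For ordinary supermartingales, Ville's inequality gives the constant 1. Its proof stops the sequence at its first visit to 1, which requires conditioning on the whole past.

**Lemma 5.2.** $\gamma_r(K)\le c_K$.

*Proof.* Let $h_t(w)$ be the probability that one of $\hat W_t,\dots,\hat W_T$ meets $S$, given $\hat W_t=w$. If $w$ meets $S$, then $h_t(w)=1$. Otherwise, for $t<T$,
$$h_t(w)=\mathbb E[h_{t+1}(W_{t+1})\mid W_t=w].$$
Evaluate these functions on the real trip: $Z_t=h_t(W_t)$. In both cases $\mathbb E[Z_{t+1}\mid W_t]\le Z_t$, and so $\mathbb E[Z_{t+1}\mid Z_t]\le Z_t$.

Moreover, $\mathbb EZ_0=F_r(S)$, and some $Z_t$ equals 1 whenever $X$ meets $S$. Hence $R(S)\le c_TF_r(S)$. Appending zeros to a sequence shows that $c_T\le c_K$. □

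### 5.2 A Maximal Inequality

**Theorem 5.3.** *(a) $c_T\le\sqrt{2T+1}$ for every $T$. (b) $c_T\le(1+o(1))\sqrt{\pi T/8}$ as $T\to\infty$.*

*Proof.* Write $m=\mathbb EZ_0$ and $P=\Pr[\max_tZ_t=1]$, and set $Z_{-1}=Z_{T+1}=0$. For $0\le t\le T$ and every bounded measurable $g\ge0$,
$$\mathbb EZ_t\le m,\qquad \mathbb E[g(Z_t)(Z_{t+1}-Z_t)]\le0.\tag{1}$$

Let $D=\sum_{t=-1}^T\mathbb E(Z_{t+1}-Z_t)^2$. Apply the identity
$$(y-x)^2=(1-y)^2-(1-x)^2+2(1-x)(y-x)$$
with $x=Z_t$ and $y=Z_{t+1}$. The squares on the right telescope to zero. The last term has expectation $2m$ for $t=-1$, and at most 0 for the other $t$ by (1). Hence $D\le2m$.

Since $Z_t^2\le Z_t$, we also have
$$\sum_{t=-1}^T\mathbb E(Z_{t+1}+Z_t)^2=4\sum_{t=0}^T\mathbb EZ_t^2-D\le4(T+1)m-D.$$

If some $Z_t=1$, the sequence $Z_t^2$ goes from 0 to 1 and back. By Cauchy–Schwarz,
$$2P\le\sum_{t=-1}^T\mathbb E|Z_{t+1}^2-Z_t^2|\le\sqrt{D\,(4(T+1)m-D)}.$$
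The right side is increasing for $D\in[0,2m]$, so it is at most $2m\sqrt{2T+1}$. This proves (a).

Part (b) replaces the squares by time-dependent Gaussian functions. Its proof is in Appendix A.2. □

## 6 LOWER BOUNDS

Let $M_T$ be the maximum of a $T$-step simple random walk from 0, and let $\lambda_T$ be the expected absolute value of its endpoint. The reflection principle gives $\mathbb EM_T\le\lambda_T$. We also use the standard facts $\lambda_T\le\sqrt T$ and $\lambda_T\sim\sqrt{2T/\pi}$.

### 6.1 Longer Fragments

On the ring road, two consecutive POIs reveal a person's direction. For general $r$, we hide the direction by additive secret sharing.

**Theorem 6.1.** $\gamma_r(K)\ge(K+1)/(r+2\lambda_K)$.

*Proof.* Let $\theta$ be uniform on the $N=5K+1$ integers from $-2K$ to $3K$. For $0\le t\le T$, let $I_t=\{t,\dots,t+r-1\}$, and let $D_t\in[0,3K]$ be the distance from $\theta$ to $I_t$.

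Given $\theta$, and independently for each $t$, draw $r$ *shares* in $\mathbb Z_N$ uniformly subject to their sum being $D_t$. Assign one share to each time in $I_t$. The POI $X_i$ is the tuple consisting of $i$, the flag $\mathbf 1[i=\theta]$, and the shares assigned to time $i$. Let $S$ be the set of flagged POIs. Then $R(S)=(K+1)/N$.

The state $W_t$ determines $D_t$, and it meets $S$ exactly when $D_t=0$. For $s\ne t$, it misses at least one share of $D_s$, so the shares of $D_s$ that it contains are uniform and independent of $\theta$. Consequently, if a state $w$ encodes $j\ge1$, then $\Pr[W_t=w\mid\theta]$ is the same for all $\theta$ with $D_t=j$, and zero for the rest.

For $1\le j\le2K$ there are exactly two such values, $\theta=t-j$ and $\theta=t+r-1+j$. For $t<T$, they give $D_{t+1}=j+1$ and $D_{t+1}=j-1$. So the distance encoded by $\hat W_t$ moves as a simple random walk while it lies in $[1,2K]$.

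This distance never changes by more than 1 in a step. A walk starting above $T$ thus cannot reach 0, and one starting at $j\le T$ stays at most $2K$. Since $\Pr[D_0=0]=r/N$ and $\Pr[D_0=j]=2/N$ for $1\le j\le T$,
$$NF_r(S)=r+2\sum_{j=1}^T\Pr[M_T\ge j]\le r+2\,\mathbb EM_K\le r+2\lambda_K.\qquad\square$$

Theorem 4.1 follows from Lemmas 3.3 and 5.2 and Theorems 5.3 and 6.1. Taking $r=1$ also shows that the maximal inequality is sharp: $c_T\sim\sqrt{\pi T/8}$.

### 6.2 Other Recombinations

One might hope to do better by discouraging U-turns, or by using a richer generator of synthetic trips. In the worst case this does not help. Write $R_\nu$ for reach under a population $\nu$.

**Theorem 6.2.** *Let $r=1$ and $\varepsilon>0$. For each of (a) and (b), there are statistics such that, for every population $\nu$ with these statistics, some population $\mu$ with the same statistics and some set $S$ satisfy:*

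*(a) $R_\mu(S)=1$ and $R_\nu(S)\le(1+2\lambda_K)/(K+1)$;*

*(b) $R_\nu(S)\ge(n-\varepsilon)R_\mu(S)$ and $R_\mu(S)>0$.*

*Proof.* (a) The POIs are pairs $(t,v)$ with $0\le t\le K$ and $v\in\mathbb Z_{K+1}^K$. For $\sigma\in\{\pm1\}^K$, define $\mu_\sigma$ as follows. Draw $v_0$ uniformly and an independent fair sign $\xi$. Put $X_t=(t,v_t)$, where $v_t=v_{t-1}+\xi\sigma_te_t$ and $e_t$ is the $t$-th unit vector.

Under every $\mu_\sigma$, the point $v_{t-1}$ is uniform and the next step is an independent fair choice of $\pm e_t$. So all $\mu_\sigma$ have the same statistics.

For $j\in\mathbb Z_{K+1}$, let $S_{\sigma,j}=\{(t,v):\langle\sigma,v\rangle=j\}$. Under $\mu_\sigma$, the value $\langle\sigma,v_t\rangle=\langle\sigma,v_0\rangle+\xi t$ runs through every residue. Hence $R_{\mu_\sigma}(S_{\sigma,j})=1$.

Now fix a trip in the support of $\nu$. Its steps are $\zeta_te_t$ for some signs $\zeta_t$. For uniform $\sigma$, the sums $\sum_{i\le t}\sigma_i\zeta_i$ form a simple random walk. It visits $1+2\mathbb EM_K\le1+2\lambda_K$ sites in expectation, and this bounds the expected number of $j$ for which the trip meets $S_{\sigma,j}$. So the average of $R_\nu(S_{\sigma,j})$ over $(\sigma,j)$ is at most $(1+2\lambda_K)/(K+1)$. Choose a pair that does not exceed the average.

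(b) Take the statistics in which $X_t=(t,0)$ at odd times and $X_t$ is uniform on $\{t\}\times\mathbb Z_N$ at the $n$ even times. For a vector $i=(i_t)$ indexed by the even times, let $S_i=\{(t,i_t):t\text{ even}\}$.

The population that visits $(t,i_t+\xi)$ at even times, for a single uniform $\xi\in\mathbb Z_N$, has these statistics and gives $S_i$ reach $1/N$. For every $\nu$, the average of $R_\nu(S_i)$ over $i$ is $1-(1-1/N)^n$. This is at least $(n-\varepsilon)/N$ for large $N$. □

Here $\nu$ is the generator's output and $\mu$ is the truth. Part (a) matches Theorem 4.1 up to a factor $1+o(1)$, and part (b) matches Lemma 3.3.

## 7 THE PRICE OF A PLACEMENT

### 7.1 Two Constructions

**Regulars and visitors.** Call the $n$ multiples of $r+1$ in $[0,K]$ *marked* times, and fix $0<p\le1/n$. In the following two populations, everybody is at a POI $o$ except as stated.

- *Regulars:* a fraction $p$ of people is at $y$ at every marked time. Here $R(\{y\})=p$.
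- *Visitors:* for each marked time, a fraction $p$ is at $y$ at that time only. Here $R(\{y\})=np$.

Every fragment contains exactly one marked time, so the two populations have the same statistics. The state just before each positive marked time is $(o,\dots,o)$. Hence the recombined trip makes its $n$ choices independently, and $F_r(\{y\})=1-(1-p)^n$.

**Dilution.** The next lemma turns a set into a single POI and makes all other POIs negligible.

**Lemma 7.1.** *Given a population, a set $S$ and an integer $N\ge1$, there is a population in which one POI $x$ has true reach $R(S)$ and predicted reach $F_r(S)$, and every other POI has true reach at most $1/N$. Its statistics depend only on $S$, $N$ and the original statistics.*

*Proof.* Draw $X$ and an independent uniform label $\ell\in\{1,\dots,N\}$. Replace each $X_t\in S$ by $x$, and each other $X_t$ by $(X_t,\ell)$. Only the claim on predicted reach needs proof.

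A recombined trip has positive probability exactly when all its fragments do. Its probability is then the product of its $T$ fragment probabilities divided by the product of its $T-1$ inner state probabilities. If such a trip avoids $x$, its label is constant, so each of these factors is $1/N$ times the original one. Its probability is thus $1/N$ times that of the unlabeled trip. Summing over labels shows that $x$ is avoided with probability $1-F_r(S)$. □

When populations on disjoint POI sets are mixed, a recombined trip stays in one component. Both reaches are therefore scaled by that component's weight.

### 7.2 Analysis of the GIM Optimum

**Theorem 7.2.** *The rule that maximizes $F_r$ has price exactly $n\gamma_r(K)$. The lower bound holds with unit costs and budget 1. For $r=1$, the price is $(1+o(1))\sqrt{\pi/32}\,K^{3/2}$.*

*Proof.* Write $\gamma=\gamma_r(K)$. If $S$ maximizes $F_r$ and $O$ maximizes $R$ within the budget, then
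$$R(O)\le\gamma F_r(O)\le\gamma F_r(S)\le n\gamma R(S).$$

For the converse, fix $\varepsilon\in(0,1)$. Dilute a population that nearly attains $\gamma$, obtaining a POI $x$ with $R(\{x\})\ge(\gamma-\varepsilon)F_r(\{x\})>0$. On disjoint POIs, dilute the regulars with small $p$, obtaining a POI $y$ with $F_r(\{y\})\ge(n-\varepsilon)R(\{y\})>0$.

Mix the two so that $F_r(\{y\})=(1+\varepsilon)F_r(\{x\})$. The mixing weights do not depend on the dilution parameter $N$. Every other POI has predicted reach at most $n/N$ by Lemma 3.3. For large $N$, unit costs and budget 1, the unique maximizer is therefore $\{y\}$. Yet
$$\frac{R(\{x\})}{R(\{y\})}\ge\frac{(\gamma-\varepsilon)(n-\varepsilon)}{1+\varepsilon}.$$
Let $\varepsilon\to0$. The last claim follows from Theorem 4.1. □

The greedy algorithm is exact on these instances, so the lower bound applies to it too.

### 7.3 An Optimal Rule

**Theorem 7.3.** *The rule that maximizes $B$ has price $n$. No rule using range-$r$ statistics has a smaller price, even with randomization and unlimited running time.*

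*Proof.* If $S$ maximizes $B$ and $O$ maximizes $R$ within the budget, then $R(O)\le B(O)\le B(S)\le nR(S)$.

For the lower bound, mix $J$ disjoint components with equal weights. One consists of visitors and the rest of regulars, all with $p=1/n$. Dilute each with $S=\{y\}$ and $N=n$. The statistics do not depend on which component holds the visitors. The target POI of that component has reach $1/J$, and every other POI has reach at most $1/(nJ)$.

With unit costs and budget 1, the rule selects some component's target with probability at most $1/J$. Put the visitors there. The rule's expected reach is then at most $(1/n+1/J)\,\mathrm{OPT}$. Let $J\to\infty$. □

The function $B$ is an explicit weighted coverage function. The $(1-1/e)$-approximation for budgeted maximum coverage [8] thus gives price at most $ne/(e-1)$ in polynomial time. For $r=1$, $B$ is itself a GIM objective whose spectators make at most one move, so the algorithms of [13] can be run on it unchanged.

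## 8 CONCLUSIONS

We measured what is lost when trips are cut into moves and recombined. With moves tagged by the number remaining, memoryless recombination underestimates reach by a worst-case factor asymptotic to $\sqrt{\pi K/8}$, and no recombination that preserves the statistics improves the constant. For choosing a placement, the best worst-case guarantee comes from not chaining the moves at all.

These are worst-case results, and we ran no experiments. The networks in Theorem 6.2(a), and in Theorem 6.1 for growing $r$, are at least exponential in $K$ and $r$ respectively. For the default $K=5$ of [13] and $r=1$, the elementary bound $n=3$ is still the better of our explicit upper bounds on the gap. The exact value of $\gamma_r(K)$ for finite $K$ remains open.

## REFERENCES

[1] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. 2010. Correlation robust stochastic optimization. In *SODA*.

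[2] O. Berman, D. Krass, and C. W. Xu. 1995. Locating flow-intercepting facilities: New approaches and results. *Ann. Oper. Res.* 60.

[3] D. L. Burkholder. 1984. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.

[4] C. Derman and R. E. Strauch. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37.

[5] A. Gutfraind, A. Hagberg, and F. Pan. 2009. Optimal interdiction of unreactive Markovian evaders. arXiv:0903.0173.

[6] T. P. Hayes. 2005. A large-deviation inequality for vector-valued martingales. Manuscript.

[7] D. Hunter. 1976. An upper bound for the probability of a union. *J. Appl. Probab.* 13.

[8] S. Khuller, A. Moss, and J. Naor. 1999. The budgeted maximum coverage problem. *Inform. Process. Lett.* 70.

[9] R.-H. Li, J. X. Yu, X. Huang, and H. Cheng. 2013. Random-walk domination in large graphs: Problem definitions and fast solutions. arXiv:1302.4546.

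[10] J.-F. Mertens and S. Zamir. 1977. The maximal variation of a bounded martingale. *Israel J. Math.* 27.

[11] OpenAI. 2026. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math.

[12] J. Ville. 1939. *Étude critique de la notion de collectif.* Gauthier-Villars.

[13] K. Zhang, J. Zhou, D. Tao, P. Karras, Q. Li, and H. Xiong. 2020. Geodemographic influence maximization. In *KDD*.

[14] P. Zhang, Z. Bao, Y. Li, G. Li, Y. Zhang, and Z. Peng. 2018. Trajectory-driven influential billboard placement. In *KDD*.

## A APPENDIX

### A.1 A Gaussian Potential

**Lemma A.1.** *There is a function $\Phi(\tau,x)$ on $(0,1)\times[0,1]$ with the following properties.*

1. *$0\le\Phi(\tau,x)\le x$, and $\Phi$ is nonincreasing in $\tau$. As a function of $x\in[0,1]$, it is concave, nondecreasing and continuously differentiable.*
2. *On $(0,1)^2$, $\Phi$ is smooth, and $\alpha=-\Phi_{xx}$ and $\beta=-\Phi_\tau$ are positive.*
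3. *The function $\omega=\sqrt{2\alpha\beta}$ satisfies $\omega\le\tau^{-1/2}$ and $\int_0^1\omega(\tau,x)\,dx=\sqrt{2/\pi}$ for every $\tau$.*

*Proof.* Let $q(s)=\sqrt{2/\pi}\,e^{-s^2/2}$ and $Q(s)=\int_s^\infty q$. The substitution $x=Q(s)$ maps $[0,\infty]$ bijectively onto $[0,1]$. Put $a=\sqrt{(1-\tau)/\tau}$ and
$$\Phi(\tau,Q(s))=\int_s^\infty(1-Q(au))\,q(u)\,du.$$
Differentiating in $s$ gives
$$\Phi_x=1-Q(as)\in[0,1],\qquad\alpha=\frac{a\,q(as)}{q(s)}.$$
Since $q(au)q(u)=\frac2\pi e^{-u^2/(2\tau)}$ and $da/d\tau=-1/(2a\tau^2)$,
$$\beta=\frac1{2a\tau^2}\int_s^\infty u\,q(au)q(u)\,du=\frac{q(as)q(s)}{2a\tau}.$$
Together with $\Phi(\tau,0)=0$, these formulas give properties 1 and 2. They also give $\omega=q(as)/\sqrt\tau\le\tau^{-1/2}$ and
$$\int_0^1\omega\,dx=\frac{2}{\pi\sqrt\tau}\int_0^\infty e^{-s^2/(2\tau)}\,ds=\sqrt{2/\pi}.\qquad\square$$

### A.2 Proof of Theorem 5.3(b)

**Setup.** Fix $\varepsilon\in(0,1/4)$. Put $\delta=\varepsilon^{3/2}/2$ and $I=[\delta,1-\delta]$. For $\tau\in[\varepsilon,1-\varepsilon]$, define
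$$\psi(\tau,x)=\int_{[0,x]\cap I}\omega(\tau,u)\,du.$$
By property 3, $0\le\psi\le1$ and $\psi(\tau,1)\ge\sqrt{2/\pi}-\varepsilon$. Since $\omega$ is smooth and $\psi$ vanishes for $x\le\delta$, there is a constant $C=C(\varepsilon)$ with
$$\psi(\tau,x)\le Cx,\qquad|\psi_\tau(\tau,x)|\le Cx.\tag2$$

On the rectangle $[\varepsilon,1-\varepsilon]\times[\delta/2,1-\delta/2]$, the functions $\alpha,\beta,\omega$ are continuous and positive. Let $\kappa$ be the minimum of $\alpha$ there. Choose $\rho\in(0,\delta/2]$ so that each of the three changes by a factor of at most $1+\varepsilon$ between points of the rectangle whose coordinates differ by at most $\rho$.

Let $\eta=(1-2\varepsilon)/(T+1)$ and $\tau_t=\varepsilon+t\eta$. Take $T$ so large that $\eta\le\rho$ and $\sqrt\eta\le\kappa\rho^2/2$.

**One step.** We claim that for $\tau\in\{\tau_0,\dots,\tau_T\}$ and all $x,y\in[0,1]$,
$$\Phi(\tau,x)+\Phi_x(\tau,x)(y-x)-\Phi(\tau+\eta,y)\ge\frac{\sqrt\eta}{(1+\varepsilon)^2}\,|\psi(\tau,y)-\psi(\tau,x)|.\tag3$$
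Let $J$ be the closed interval between $x$ and $y$. By Taylor's formula, the left side is $A_1+A_2$, where
$$A_1=\int_J|y-u|\,\alpha(\tau,u)\,du\ge0,\qquad A_2=\Phi(\tau,y)-\Phi(\tau+\eta,y)\ge0.$$
If $J$ misses $I$, the right side of (3) is zero. Otherwise, pick $u_0\in J\cap I$, and let $\alpha_0,\beta_0,\omega_0$ be the values at $(\tau,u_0)$.

If $|J|\le\rho$, then
$$A_1\ge\frac{\alpha_0|J|^2}{2(1+\varepsilon)},\qquad A_2\ge\frac{\eta\beta_0}{1+\varepsilon}.$$
The AM–GM inequality gives $A_1+A_2\ge\sqrt\eta\,\omega_0|J|/(1+\varepsilon)$. Since $|\psi(\tau,y)-\psi(\tau,x)|\le(1+\varepsilon)\omega_0|J|$, inequality (3) follows.

If $|J|>\rho$, then $J$ has a subinterval of length $\rho$ containing $u_0$. This subinterval lies in $[\delta/2,1-\delta/2]$. As $y$ is an endpoint of $J$, we get $A_1\ge\kappa\rho^2/2\ge\sqrt\eta$. Inequality (3) follows because $0\le\psi\le1$.

**Summation.** Apply (3) with $(\tau,x,y)=(\tau_t,Z_t,Z_{t+1})$, take expectations, and sum over $0\le t\le T$. The terms containing $\Phi_x$ are nonpositive by (1). Since $Z_{T+1}=0$, the other terms on the left telescope to $\mathbb E\Phi(\tau_0,Z_0)\le m$. Hence
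$$\sum_{t=0}^T\mathbb E|\psi(\tau_t,Z_{t+1})-\psi(\tau_t,Z_t)|\le\frac{(1+\varepsilon)^2}{\sqrt\eta}\,m.$$

Put $\Psi_t=\psi(\tau_t,Z_t)$, so that $\Psi_{T+1}=0$. By (1) and (2), $\mathbb E\Psi_0\le Cm$ and
$$\sum_{t=0}^T\mathbb E|\Psi_{t+1}-\psi(\tau_t,Z_{t+1})|\le C\eta(T+1)m\le Cm.$$

If some $Z_t=1$, then $\Psi_0+\sum_{t=0}^T|\Psi_{t+1}-\Psi_t|\ge2(\sqrt{2/\pi}-\varepsilon)$. Therefore
$$2\left(\sqrt{2/\pi}-\varepsilon\right)P\le\left(\frac{(1+\varepsilon)^2}{\sqrt\eta}+2C\right)m.$$
None of the constants depends on the sequence $Z$, so
$$\limsup_{T\to\infty}\frac{c_T}{\sqrt T}\le\frac{(1+\varepsilon)^2}{2\left(\sqrt{2/\pi}-\varepsilon\right)\sqrt{1-2\varepsilon}}.$$
As $\varepsilon\to0$, the right side tends to $\sqrt{\pi/8}$. □
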